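# A two-sided exponential inequality and an exact criterion of almost complete convergence for the randomly perturbed Landweber algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This Note concerns the Landweber algorithm for a linear ill-posed problem in a Hilbert space, perturbed at step $m$ by $a_m\xi_m$, where the $\xi_m$ are i.i.d. and centred. Under the Cramér condition and for $a_m=O(1/m)$, we give a formula for the quantiles of the stochastic error, with leading constant one and an explicit additive remainder. It holds both for one iterate and for the supremum over all later iterates. Next, for integrable errors and $a_m\asymp m^{-\beta}$, $\beta\ge1$, we characterize almost complete (a.co) convergence of the stochastic error at every polynomial rate. For $\beta=1$ the criterion involves a critical radius, which we compute. We also show that the Cramér condition alone does not imply a.co convergence when the range of the operator is not closed.

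## Résumé

**Inégalité exponentielle bilatérale et critère de convergence presque complète pour l'algorithme de Landweber perturbé.** Les perturbations sont de la forme $a_m\xi_m$, les $\xi_m$ étant i.i.d. et centrées. Sous la condition de Cramér et pour $a_m=O(1/m)$, nous calculons les quantiles de l'erreur stochastique à un reste additif près. Pour des erreurs intégrables et $a_m\asymp m^{-\beta}$, $\beta\ge1$, nous caractérisons sa convergence presque complète à toute vitesse polynomiale.

## Version française abrégée

Soit $A$ un opérateur injectif de norme au plus $1$ sur un espace de Hilbert, et soit $T=I-A^*A$. L'erreur stochastique de l'algorithme (2) est $Z_m=\sum_{k\le m}a_kT^{m-k}\xi_k$.

Sous la condition de Cramér et pour $a_m=O(1/m)$, le Théorème 1 exprime les quantiles de $\|Z_m\|$ et de $\sup_{i\ge m}\|Z_i\|$, à un reste près, à l'aide des marginales de $T^m\xi$. Pour des erreurs intégrables et $a_m\asymp m^{-\beta}$, $\beta\ge1$, le Théorème 2 donne une condition nécessaire et suffisante pour que $m^\rho Z_m$ tende presque complètement vers zéro. Nous donnons ensuite des vitesses de convergence, un contre-exemple et un domaine de confiance simultané.

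## 1. Introduction

Let $\mathbb H$ be a real separable Hilbert space and $A:\mathbb H\to\mathbb H$ an injective linear operator with $\|A\|\le1$. We consider the equation

$$Ax=\bar u,\tag{1}$$

where $\bar u$ is the mean of $n$ noisy measurements. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., integrable and centred random vectors in $\mathbb H$. Dahmani and Bouhmila [2] studied the algorithm

$$x_{m+1}=x_m-A^*Ax_m+A^*\bar u+a_m\xi_m,\qquad m\ge1,\tag{2}$$

where $a_m>0$ and the starting point is an arbitrary random vector. They assumed that $ma_m$ converges and that the Cramér condition holds:

$$\mathbb E\|\xi\|^q\le\frac{q!}{2}\sigma^2L^{q-2}\quad(q=2,3,\dots),\qquad\sigma^2=\mathbb E\|\xi\|^2<\infty.\tag{3}$$

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. A sequence $X_m$ tends to zero a.co if $\sum_m\mathbb P\{\|X_m\|>\varepsilon\}<\infty$ for every $\varepsilon>0$ [6].

### 1.1. Pseudo-solution and stochastic error [2]

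Let $\Pi$ be the orthogonal projection onto $\overline{\operatorname{Im}A}$. As in [2], we suppose throughout that $\Pi\bar u\in\operatorname{Im}A$ a.s. The pseudo-solution $\bar x_*$ of (1) is then given by $A\bar x_*=\Pi\bar u$.

The operator $T=I-A^*A$ satisfies $0\le T\le I$, and $T^m\to0$ strongly. Iterating (2) gives

$$x_{m+1}-\bar x_*=T^m(x_1-\bar x_*)+Z_m,\qquad Z_m=\sum_{k=1}^ma_kT^{m-k}\xi_k.\tag{4}$$

The norm $B_m=\|T^m(x_1-\bar x_*)\|$ is the error of the unperturbed algorithm, and it decreases to zero. We call $Z_m$ the stochastic error.

### 1.2. Exponential inequalities

The main theorem of [2] is a Bernstein inequality for (4), with variance factor $\sigma^2\sum_ka_{m-k}^2\|T^k\|^2$. If $\operatorname{Im}A$ is not closed, then $\|T^k\|=1$ for all $k$, and that bound does not tend to zero.

Related work treats a Robbins–Monro procedure [10] and confidence regions for discrete Landweber iteration with Gaussian data [1]. One may also apply to $Z_m$ the general upper bounds for sums of random vectors [3,11,12], which involve a variance or a subgaussian proxy. For real sums, two-sided formulas are known up to multiplicative constants [5,8,9]. Precise tail asymptotics of $\sum k^{-\beta}\xi_k$ are known for certain fixed real laws [7]. Here the summands are vectors whose law changes with $m$. We look for the exact leading term, uniformly in the operator and in the law.

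## 2. Results

For a random vector $V$ and an integer $t\ge1$, put

$$R(V,t)=\sup_{\|h\|\le1}\ \sum_{k=1}^ta_k\,\big\|\langle V,h\rangle_+\big\|_{t/k}.\tag{5}$$

The first theorem covers all the errors and steps allowed in [2].

**Theorem 1.** *Assume (3) and $a_k\le b/k$ for all $k$. Set*

$$R_m(t)=R(T^m\xi,t),\qquad\Delta_m(t)=b\Big(\|T^m\xi\|_t+\sigma\sqrt{t/m}+Lt/m\Big).$$

*There is an absolute constant $C_0$ such that, for all integers $m\ge1$ and $t\ge3$,*

$$\mathbb P\Big\{\sup_{i\ge m}\|Z_i\|>R_m(t)+C_0\Delta_m(t)\Big\}\ \le\ e^{-t}\ \le\ \mathbb P\big\{\|Z_m\|\ge R_m(t)-C_0\Delta_m(t)\big\}.\tag{6}$$

*The same holds with $x_{i+1}-\bar x_*$ in place of $Z_i$ ($i\ge m$) and $C_0\Delta_m(t)+B_m$ in place of $C_0\Delta_m(t)$.*

The remainder consists of a term of the size of one summand and a term of order $m^{-1/2}$. The lower estimate is informative when $R_m(t)$ dominates this remainder.

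For example, take $a_k=1/k$ and $\xi=\pm v$ with a symmetric sign and $\|v\|=1$. For $3\le t\le m\|T^mv\|^2$, both radii in (6) equal

$$\|T^mv\|\,(\log t+O(1)).$$

A bound of Bernstein or subgaussian type gives a radius of order at least $\|T^mv\|\sqrt t$, even with the exact weak variance. When $\operatorname{Im}A$ is not closed, the inequality of [2] gives a radius of order at least $t$.

We now drop (3). For $\rho\ge0$ and $\delta>0$, put

$$U_j(x)=(j+1)^\rho\|T^jx\|,\qquad Y_m^\delta=m^\rho T^m\xi\,\mathbf 1\{m^\rho\|T^m\xi\|\le\delta\}.$$

**Theorem 2.** *Let $b'\le m^\beta a_m\le b$ for all $m$, where $b'>0$ and $\beta\ge1$. Let $0\le\rho<\beta$. Consider the condition*

$$\sum_{j\ge0}\mathbb E\big[U_j(\xi)^{1/\beta};\,U_j(\xi)>\varepsilon\big]+\sum_{j\ge0}\mathbb E\big[\|T^j\xi\|^{1/(\beta-\rho)};\,\|T^j\xi\|>\varepsilon\big]<\infty\quad\text{for all }\varepsilon>0,\tag{7}$$

*and the number*

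$$\varepsilon_*=\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}R\big(Y_m^\delta,\lceil\log m\rceil\big)\in[0,\infty].\tag{8}$$

*(i) $m^\rho Z_m\to0$ a.co if and only if (7) holds and $\varepsilon_*=0$. If $\beta>1$, then $\varepsilon_*=0$ always.*

*(ii) Under (7), the series $\sum_m\mathbb P\{m^\rho\|Z_m\|>\varepsilon\}$ converges for $\varepsilon>\varepsilon_*$ and diverges for $0<\varepsilon<\varepsilon_*$.*

*If instead $\rho\ge\beta$, then $m^\rho Z_m\to0$ a.co only when $\xi=0$ a.s.*

The limit in (8) exists by monotonicity in $\delta$. By (4), the theorem also applies to $x_{m+1}-\bar x_*$ whenever $m^\rho B_m\to0$ a.co.

**Corollary 1.** *(a) Let $(a_m)$ be as in Theorem 2. Let $\xi=(A^*A)^\nu\omega$, where $\nu>0$ and $\|\omega\|$ has moments of all orders. Then $m^\rho Z_m\to0$ a.co for all $0\le\rho<\min(\nu,\beta)$.*

*(b) Let $ma_m\to a>0$, $\rho=0$ and $\xi=\omega v$, where $v\in\mathbb H$ and $\omega$ is real, bounded, centred and not a.s. zero. Then (7) holds and*

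$$\varepsilon_*=a\|\omega\|_\infty\limsup_{m\to\infty}\|T^mv\|\log\log m.$$

*(c) Suppose that $\operatorname{Im}A$ is not closed, and let $(a_m)$ be any positive sequence. There is a symmetric $\xi$ with $\|\xi\|=1$ such that $\bar u=(\xi_1+\dots+\xi_n)/n$ satisfies $\Pi\bar u\in\operatorname{Im}A$, while (2) does not converge a.co to $\bar x_*$ for any $x_1$ independent of $(\xi_k)_{k\ge1}$.*

Part (c) shows that Corollary 1 of [2] needs a further hypothesis. For $a_m=m^{-1-\alpha}$ with $\alpha>0$, that corollary announces the rate $m^{-\alpha}$. By Theorem 2, $m^\alpha Z_m\to0$ a.co exactly when (7) holds with $\beta=1+\alpha$ and $\rho=\alpha$. By (a), smooth enough errors give every exponent below $1+\alpha$.

**Corollary 2.** *Under the assumptions of Theorem 1, fix $\gamma\in(0,1)$ and $t=\max(3,\lceil\log(1/\gamma)\rceil)$. With probability at least $1-\gamma$, the pseudo-solution lies in all the closed balls with centres $x_{i+1}$, $i\ge m$, and radius $B_m+R_m(t)+C_0\Delta_m(t)$. This radius tends to zero as $m\to\infty$.*

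To use this domain one needs, as usual, an a priori bound on $B_m$.

## Appendix A

We use two known inequalities for independent centred vectors $X_k$ in a separable Hilbert space. If $\sum_k\mathbb E\|X_k\|^q\le\frac{q!}2D^2M^{q-2}$ for all integers $q\ge2$, then [12, Theorem 3.3] gives, for $s>0$,

$$\mathbb P\Big\{\sup_i\Big\|\sum_{k\le i}X_k\Big\|>D\sqrt{2s}+2Ms\Big\}\le2e^{-s}.\tag{9}$$

Symmetrization and the Khintchine–Kahane and Minkowski inequalities give, for $t\ge2$,

$$\Big\|\sum_kX_k\Big\|_t\le2\sqrt t\,\Big(\sum_k\|X_k\|_t^2\Big)^{1/2}.\tag{10}$$

Since $x^{m-k}\le(1-k/m)x^m+k/m$ on $[0,1]$, we have

$$\|T^{m-k}-T^m\|\le k/m\qquad(1\le k\le m).\tag{11}$$

Finally, $R$ is positively homogeneous in $V$, and

$$R(TV,t)\le R(V,t),\qquad|R(V,t)-R(V',t)|\le\sum_{k\le t}a_k\|V-V'\|_{t/k}.\tag{12}$$

The first lemma replaces the norm by a linear form. The direction is estimated from a random subsample, as in Maurey's empirical method [13]. It is then tested on the remaining terms, as in decoupling arguments.

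**Lemma 1.** *Let $X_1,\dots,X_t$ be independent, bounded and centred in $\mathbb H$, with sum $S$, and let $p_k\in(0,1]$. There is a real random variable $W$ such that, for all $\lambda\ge0$,*

$$\|S\|\le W+\sum_kp_k\|X_k\|+\Big(\sum_k\frac{\|X_k\|^2}{p_k}\Big)^{1/2},\qquad\mathbb Ee^{\lambda W}\le\sup_{\|h\|\le1}\mathbb Ee^{\lambda\langle S,h\rangle}.$$

**Proof.** Let a random set $J$ contain each $k$ with probability $p_k$, independently of everything else. Put $\hat S=\sum_{k\in J}X_k/p_k$ and $h_J=\hat S/\|\hat S\|$, with $h_J=0$ if $\hat S=0$. Define $W=\mathbb E_J\sum_{k\notin J}\langle X_k,h_J\rangle$, where $\mathbb E_J$ averages over $J$ only. We have

$$\sum_{k\notin J}\langle X_k,h_J\rangle\ge\|\hat S\|-\|\hat S-S\|-\sum_{k\in J}\|X_k\|.$$

Moreover, $\mathbb E_J\|\hat S\|\ge\|S\|$ and $\mathbb E_J\|\hat S-S\|^2\le\sum_k\|X_k\|^2/p_k$. This proves the first inequality.

For the second, apply Jensen's inequality to $\mathbb E_J$, then condition on $J$ and $(X_k)_{k\in J}$. This fixes $h=h_J$ and leaves $\prod_{k\notin J}\mathbb Ee^{\lambda\langle X_k,h\rangle}$. The missing factors are at least $1$, because the $X_k$ are centred. ∎

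**Lemma 2.** *Let $a_k\le b/k$, and let $V_1,\dots,V_t$ be independent copies of a centred vector $V$ with $\|V\|\le\delta$. Put $S=\sum_{k\le t}a_kV_k$ and $R=R(V,t)$. For $y\ge0$ and $0<c\le1/2$,*

$$\mathbb P\{\|S\|>R+(5+y)b\delta\}\le e^{-yt},\qquad\mathbb P\{\|S\|\ge R-5b\delta/c\}\ge\tfrac14e^{-10\sqrt c\,t}.$$

**Proof.** We may assume $\delta>0$. Fix $\|h\|\le1$ and put

$$\theta=\langle V,h\rangle,\qquad u_k=\|\theta_+\|_{t/k},\qquad R_h=\sum_{k\le t}a_ku_k,\qquad g(s)=s^{-1}\log\mathbb Ee^{s\theta}.$$

The function $g$ is nondecreasing on $(0,\infty)$, with values in $[0,\delta]$. For $\psi(s)=\log\mathbb Ee^{s\langle S,h\rangle}$ we have $\psi(s)/s=\sum_ka_kg(sa_k)$. Let $\lambda=t/(b\delta)$ and $\mu=c\lambda$. We claim that

$$R_h-\frac{4b\delta}{\sqrt c}\le\frac{\psi(\mu)}\mu\le\frac{\psi(2\mu)}{2\mu}\le\frac{\psi(\lambda)}\lambda\le R_h+b\delta\log2.\tag{13}$$

This is clear if $\theta=0$ a.s. Otherwise all the $u_k$ are positive. The two middle inequalities follow from the monotonicity of $g$.

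For $u,p>0$ and $x\le\delta$,

$$e^{p(x-u)/\delta}\le1+(x_+/u)^p,\qquad(x_+/u)^p\le e^{p(x-u)/u}.$$

For the first of these, note that $(x-u)/\delta\le1-u/x\le\log(x/u)$ when $u<x\le\delta$. Taking $x=\theta$, $p=t/k$, $u=u_k$ and integrating, we get

$$g\Big(\frac t{k\delta}\Big)\le u_k+\frac{k\delta}t\log2,\qquad g\Big(\frac t{ku_k}\Big)\ge u_k.\tag{14}$$

Since $\lambda a_k\le t/(k\delta)$ and $ka_k\le b$, the first bound in (14) gives the last inequality in (13).

For the first inequality in (13), write

$$R_h-\frac{\psi(\mu)}\mu\le\int_0^{u_1}\sum_{k\le t}a_k\mathbf 1\{g(\mu a_k)\le x<u_k\}\,dx.$$

Fix $0<x<u_1$, and let $l$ be the largest index with $u_l>x$. By (14), $g(t/(lx))>x$. So each index counted in the sum satisfies $k\le l$ and $\mu a_k<t/(lx)$, that is, $a_k<b\delta/(clx)$. Together with $a_k\le b/k$, this gives $a_k\le b\sqrt{\delta/(clxk)}$. The sum is therefore at most $2b\sqrt{\delta/(cx)}$. Integrating over $(0,\delta)$ proves (13).

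Apply Lemma 1 with $X_k=a_kV_k$ and $p_k=k^{-1/2}$. Since $\sum k^{-3/2}<2.62$, we obtain $\|S\|\le W+4.3\,b\delta$. By (13) and Markov's inequality, $\mathbb P\{W>R+(y+\log2)b\delta\}\le e^{-yt}$. This proves the upper estimate.

For the lower estimate, choose $h$ with $R_h\ge R-0.3\,b\delta$. The Paley–Zygmund inequality and (13) give

$$\mathbb P\big\{e^{\mu\langle S,h\rangle}\ge\tfrac12e^{\psi(\mu)}\big\}\ge\tfrac14e^{2\psi(\mu)-\psi(2\mu)}\ge\tfrac14e^{-2t(c+4\sqrt c)}\ge\tfrac14e^{-10\sqrt c\,t}.$$

On this event, $\|S\|\ge(\psi(\mu)-\log2)/\mu\ge R-5b\delta/c$. ∎

**Proof of Theorem 1.** Write $V=T^m\xi$, $V_k=T^m\xi_k$, $d=\|V\|_t$ and $\Delta=\Delta_m(t)$. We make four reductions.

First, $Z_m-\sum_{k\ge1}a_kV_k=\sum_{k\ge1}G_k\xi_k$, where $G_k=a_k(T^{m-k}-T^m)$ for $k\le m$ and $G_k=-a_kT^m$ for $k>m$. By (11), $\|G_k\|\le b/\max(k,m)$. Apply (9) with $D^2=2b^2\sigma^2/m$, $M=bL/m$ and $s=2t$:

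$$\mathbb P\Big\{\Big\|Z_m-\sum_{k\ge1}a_kV_k\Big\|>4\Delta\Big\}\le2e^{-2t}.\tag{15}$$

Second, we treat the later iterates by the dilation argument of [4]. By Sz.-Nagy's theorem, there is a unitary operator $Q$ on a separable Hilbert space containing $\mathbb H$ such that $T^jx$ is the projection of $Q^jx$ onto $\mathbb H$, for all $x\in\mathbb H$ and $j\ge0$. Hence, for $i>m$,

$$\|Z_i\|\le\|T^{i-m}Z_m\|+\Big\|\sum_{m<k\le i}a_kT^{i-k}\xi_k\Big\|\le\|Z_m\|+\Big\|\sum_{m<k\le i}a_kQ^{-k}\xi_k\Big\|.$$

With the same parameters, (9) gives

$$\mathbb P\Big\{\sup_{i\ge m}\|Z_i\|>\|Z_m\|+4\Delta\Big\}\le2e^{-2t}.\tag{16}$$

Third, (10) gives $\|\sum_{k>t}a_kV_k\|_t\le2bd$, so

$$\mathbb P\Big\{\Big\|\sum_{k>t}a_kV_k\Big\|>2e^2bd\Big\}\le e^{-2t}.\tag{17}$$

Fourth, we truncate. The event $F=\{\|V\|>e^3d\}$ has probability at most $e^{-3t}$. Put $\tilde V=V\mathbf 1_{F^c}-\mathbb E[V\mathbf 1_{F^c}]$, so that $\|\tilde V\|\le2e^3d$, and define $\tilde V_k$ in the same way. For $k\le t$, Hölder's inequality gives

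$$\|V-\tilde V\|_{t/k}\le2\|V\mathbf 1_F\|_{t/k}\le2de^{-3(k-1)}.$$

By (12), $|R(\tilde V,t)-R_m(t)|\le3bd$. Outside an event of probability at most $te^{-3t}\le e^{-2t}$, every $V_k-\tilde V_k$ with $k\le t$ equals $-\mathbb E[V\mathbf 1_F]$, whose norm is at most $de^{-3(t-1)}$. In that case $\|\sum_{k\le t}a_k(V_k-\tilde V_k)\|\le bd$.

Let $S=\sum_{k\le t}a_k\tilde V_k$. By (15)–(17) and the truncation, outside an event of probability at most $6e^{-2t}$, both $\|Z_m\|$ and $\sup_{i\ge m}\|Z_i\|$ differ from $\|S\|$ by at most an absolute constant times $\Delta$. Apply Lemma 2 to $\tilde V$ with $y=2$ and $c=10^{-4}$. For $t\ge3$,

$$7e^{-2t}\le e^{-t}\le\tfrac14e^{-t/10}-6e^{-2t},$$

which proves (6). The last assertion follows from (4), since $B_i\le B_m$ for $i\ge m$. ∎

**Proof of Theorem 2.** The outline, truncation for sufficiency and symmetrization for necessity, is the classical one for complete convergence. Constants $C$ depend only on $b,\beta,\rho$. Constants $C_\delta$, and those implied by $O(\cdot)$, may also depend on $\delta$, on $A$ and on the law of $\xi$. Put

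$$\tau=\beta-\rho,\qquad\kappa=\min(\tau,1),\qquad c(j,k)=(j+k)^\rho k^{-\beta},$$

$$N_\varepsilon(x)=\#\{(j,k):j\ge0,\ k\ge1,\ c(j,k)\|T^jx\|>\varepsilon\}.$$

The ratio of $c(j,k)$ to $\max\{(j+1)^\rho k^{-\beta},k^{-\tau}\}$ lies in $[1,2^\rho]$. The number of integers $1\le k<y$ is zero for $y\le1$, and lies in $[y/2,y]$ for $y>1$. Thus (7) is equivalent to

$$\mathbb EN_\varepsilon(\xi)<\infty\quad\text{for all }\varepsilon>0.\tag{18}$$

Steps 1–4 assume (18). Steps 1 and 2 do not use $\mathbb E\xi=0$.

*Step 1: the large terms.* Fix $0<\delta\le1$. For $1\le k\le m$, put

$$W_{m,k}=c(m-k,k)\,\|T^{m-k}\xi_k\|\,\mathbf 1\{U_{m-k}(\xi_k)>\delta\}.$$

We show that

$$\sum_{k\le m}W_{m,k}\to0\ \text{a.co},\qquad\text{and, if }\beta=1,\quad\mathbb EW_{m,k}\le\frac{C_\delta}{k^\kappa(m-k+1)}.\tag{19}$$

Let $\varepsilon=2^{-\rho-1}\delta$. Suppose that $U_j(x)>\delta$, and put $w=c(j,k)\|T^jx\|$. For $l\le k$ we have $c(j,l)\ge(k/l)^\tau c(j,k)$. Hence $c(j,l)\|T^jx\|\ge\delta$ for $l=1$ and for all $l\le k(w\wedge1)^{1/\tau}$.

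For $j/2\le i\le j$, we have $c(i,l)\ge2^{-\rho}c(j,l)$ and $\|T^ix\|\ge\|T^jx\|$. All these pairs $(i,l)$ are therefore counted by $N_\varepsilon(x)$, and

$$N_\varepsilon(x)\ge\frac{j+1}4\max\{1,k(w\wedge1)^{1/\tau}\}\ge\frac{j+1}4k^\kappa(w\wedge1).\tag{20}$$

If $\beta=1$ and $w>1$, every $l\le kw$ is admissible, because $c(j,l)\ge(k/l)c(j,k)$ for $l\ge k$. So for $\beta=1$ we have $N_\varepsilon(x)\ge(j+1)k^\kappa w/4$ in all cases. Taking expectations gives the second part of (19).

For every $\beta\ge1$, (20) gives

$$\mu_m:=\sum_{k\le m}\mathbb E(W_{m,k}\wedge1)=O(m^{-\kappa}\log m).$$

Take $0<\eta\le1$ and $r>1/\kappa$. The Chernoff bound for the independent variables $W_{m,k}\wedge(\eta/r)$ yields

$$\mathbb P\Big\{\sum_kW_{m,k}>\eta\Big\}\le\sum_k\mathbb P\{W_{m,k}>\eta/r\}+(e\mu_m/\eta)^r.$$

The sum over $m$ of the first term on the right is at most $\mathbb EN_{\eta/r}(\xi)$, and the second term is summable. This proves (19).

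Taking $k=1$ in (19), we also have, for $\beta=1$,

$$\mathbb E[U_j(\xi);U_j(\xi)>\delta]\le C_\delta/(j+1).\tag{21}$$

*Step 2: the case $\beta>1$.* The remaining terms of $m^\rho Z_m$ are

$$X_{m,k}=m^\rho a_kT^{m-k}\xi_k\,\mathbf 1\{U_{m-k}(\xi_k)\le\delta\}.$$

They satisfy

$$\|X_{m,k}\|\le\begin{cases}C\delta k^{-\beta},&k\le m/2,\\ C\delta m^{-\tau}(m-k+1)^{-\rho},&k>m/2.\end{cases}\tag{22}$$

If $\beta>1$, these bounds add up to at most $C\delta$. Hence $m^\rho\|Z_m\|\le C\delta+b\sum_kW_{m,k}$. As $\delta$ is arbitrary, $m^\rho Z_m\to0$ a.co. Also $R(Y_m^\delta,t)\le\delta\sum_{k\ge1}a_k$, so $\varepsilon_*=0$ whether or not (7) holds.

*Step 3: reduction for $\beta=1$.* Let $t=t_m$ be any integers with $\log m\le t_m\le2\log m$ for large $m$. Let $Y^\delta_{m,k}$ be $Y_m^\delta$ computed from $\xi_k$, and put

$$S_m=\sum_{k\le t}a_k\big(Y^\delta_{m,k}-\mathbb EY_m^\delta\big).$$

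We claim that

$$\sum_m\mathbb P\{\|m^\rho Z_m-S_m\|>C\delta\}<\infty.\tag{23}$$

Consider first the indices $t<k\le m$. Since $\mathbb E\xi=0$, their contribution to $m^\rho Z_m$ has norm at most

$$\Big\|\sum_{t<k\le m}(X_{m,k}-\mathbb EX_{m,k})\Big\|+b\sum_{k\le m}(W_{m,k}+\mathbb EW_{m,k}).$$

The last sum tends to zero a.co by (19). As $\rho<1$, (22) gives

$$\sum_{t<k\le m}\|X_{m,k}\|_\infty^2\le C\delta^2(t^{-1}+m^{\rho-1})\le C\delta^2/t.$$

By (10) and Markov's inequality, the first term exceeds $C\delta$ with probability at most $e^{-2t}\le m^{-2}$.

For the indices $k\le t$, take $m$ so large that $t\le m/2$, and put $j=\lfloor m/2\rfloor$. By (11), $\|(T^{m-k}-T^m)x\|\le(2k/m)\|T^jx\|$. So replacing $T^{m-k}$ by $T^m$ costs at most

$$\frac Cm\sum_{k\le t}U_j(\xi_k)\le\frac{Ct}m+\frac Cm\sum_{k\le t}U_j(\xi_k)\mathbf 1\{U_j(\xi_k)>\delta\}.$$

By (21), the last term has expectation $O(t/m^2)$. Hence this cost tends to zero a.co.

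Next, $m^\rho\|T^m\xi_k\|>\delta$ implies $U_{m-k}(\xi_k)>2^{-\rho}\delta$. The cost of replacing $m^\rho T^m\xi_k$ by $Y_{m,k}^\delta$ therefore tends to zero a.co, by (19) at the level $2^{-\rho}\delta$.

Finally, (21) and $\mathbb E\xi=0$ give $\|\mathbb EY_m^\delta\|=O(1/m)$. So centring changes both the sum and $R(Y_m^\delta,t)$ by $O(t/m)$. This proves (23).

*Step 4: the critical radius for $\beta=1$.* Let $r(\delta)$ denote the upper limit in (8). Take $t_m=\lceil\log m\rceil$. Lemma 2, applied to $S_m$ with the bound $2\delta$ and $y=2$, shows together with (23) that the series in (ii) converges for $\varepsilon>r(\delta)+C\delta$.

For divergence, let $0<r<r(\delta)$. There are infinitely many $m$ with $R(Y_m^\delta,\lceil\log m\rceil)>r$. Choose infinitely many of them so that the blocks $[m-\sqrt m,m]$ are disjoint. For $i$ in the block of $m$, put $t_i=t=\lceil\log m\rceil$. Elsewhere put $t_i=\lceil\log i\rceil$. This sequence is allowed in Step 3.

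For $i$ in the block of $m$, the vectors $Y_m^\delta$ and $(m/i)^\rho T^{m-i}Y_i^\delta$ are bounded by $C\delta$. They coincide unless $U_i(\xi)>\delta$ or $U_m(\xi)>\delta$, which has probability $O(1/m)$ by (21). For large $m$ and all $k\le t$, their distance in $L^{t/k}$ is thus at most $C\delta(C_\delta/m)^{k/t}\le C\delta2^{-k}$. By (12),

$$r<R(Y_m^\delta,t)\le(m/i)^\rho R(Y_i^\delta,t)+C\delta.$$

Since $m/i\to1$ uniformly on the block, Lemma 2 with $c=1/400$ gives, for large $m$,

$$\mathbb P\{\|S_i\|\ge r-C\delta\}\ge\tfrac14e^{-t/2}\ge\tfrac18m^{-1/2}.$$

Each block contributes at least $1/8$ to the sum of these probabilities. By (23), the series in (ii) diverges for $0<\varepsilon<r-C\delta$. Letting $r\uparrow r(\delta)$ and then $\delta\downarrow0$ completes the proof of (ii).

*Step 5: necessity of (7).* Suppose that $m^\rho Z_m\to0$ a.co. Let $(\xi',\xi'_1,\dots)$ be an independent copy of the errors, with stochastic error $Z'_m$. Lévy's inequality gives

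$$\mathbb P\Big\{\max_{k\le m}m^\rho a_k\|T^{m-k}(\xi_k-\xi'_k)\|>\varepsilon\Big\}\le2\,\mathbb P\{m^\rho\|Z_m-Z'_m\|>\varepsilon\},$$

and the right side is summable. For independent events whose union has probability at most $1/2$, the sum of the probabilities is at most twice that of the union. Hence $\mathbb EN_\varepsilon(\xi-\xi')<\infty$ for all $\varepsilon>0$.

This argument also applies when $\rho\ge\beta$. In that case $c(0,k)\ge1$ for all $k$, which forces $\xi=\xi'$ a.s., and so $\xi=0$ a.s.

Now let $\rho<\beta$. By Fubini's theorem, applied with $\varepsilon=1,1/2,1/3,\dots$, there is $v\in\mathbb H$ such that $\xi-v$ satisfies (18). We check that $U_j(v)\to0$.

- If $\beta=1$, then (21) for $\xi-v$ gives $U_j(v)\le\mathbb EU_j(\xi-v)\le\delta+C_\delta/(j+1)$ for every $\delta\in(0,1]$.
- If $\beta>1$, then Step 2 for $\xi-v$ and the hypothesis give $m^\rho\|\sum_{k\le m}a_kT^{m-k}v\|\to0$. All the products $\langle T^iv,T^jv\rangle$ are nonnegative, so this quantity is at least $a_1U_{m-1}(v)$.

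Since $c(j,k)\|T^jv\|\le k^{-\tau}U_j(v)$, it follows that $N_\varepsilon(v)<\infty$. The inequality $N_{2\varepsilon}(\xi)\le N_\varepsilon(\xi-v)+N_\varepsilon(v)$ now gives (18). Together with (ii), this proves (i). ∎

**Proof of Corollary 1.** (a) By the spectral theorem, $\|T^j(A^*A)^\nu\|\le K(j+1)^{-\nu}$ for a constant $K$. With $s=\nu-\rho>0$, we get

$$\|T^j\xi\|\le U_j(\xi)\le K(j+1)^{-s}\|\omega\|.$$

Markov's inequality with a high moment gives (7). For $t=\lceil\log m\rceil$ and large $m$,

$$\|Y_m^\delta\|_{t/k}\le\delta\big(\mathbb EU_m(\xi)/\delta\big)^{k/t}\le\delta e^{-sk/2}.$$

Hence $R(Y_m^\delta,t)\le b\delta\sum_{k\ge1}e^{-sk/2}$, and $\varepsilon_*=0$.

(b) Since $T^jv\to0$ and $\omega$ is bounded, the sums in (7) have finitely many nonzero terms, and $Y_m^\delta=\omega T^mv$ for large $m$. Moreover,

$$R(\omega T^mv,t)=\|T^mv\|\max_\pm\sum_{k\le t}a_k\|(\pm\omega)_+\|_{t/k}.$$

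The maximum is asymptotic to $a\|\omega\|_\infty\log t$. The upper bound is immediate. For the lower bound, keep the terms $k\le t/p$, let $t\to\infty$, and then let $p\to\infty$. It remains to put $t=\lceil\log m\rceil$.

(c) The subspace $\operatorname{Im}A+\ker A^*$ is dense, $\Pi$ maps it into $\operatorname{Im}A$, and $\|T^j\|=1$ for all $j$. Choose unit vectors $v_i$, $i\ge1$, in this subspace with $\|T^{4^i}v_i\|>1/2$. Let $\xi$ equal $v_i$ or $-v_i$, each with probability $2^{-i-1}$. Then (3) holds and $\Pi\bar u\in\operatorname{Im}A$.

Put $k=n+1$. For $m\ge k$, the vector $x_{m+1}-\bar x_*$ is the sum of the symmetric vector $a_kT^{m-k}\xi_k$ and a vector independent of it. Therefore

$$\sum_m\mathbb P\{\|x_{m+1}-\bar x_*\|>a_k/2\}\ge\frac12\sum_{j\ge0}\mathbb P\{\|T^j\xi\|>1/2\}\ge\frac12\sum_{i\ge1}2^{-i}4^i=\infty.\qquad∎$$

**Proof of Corollary 2.** The coverage follows from Theorem 1. We have $R_m(t)\le b(1+\log t)\|T^m\xi\|_t$, and $\|T^m\xi\|_t\to0$ by dominated convergence. Hence $R_m(t)$ and $\Delta_m(t)$ tend to zero, as does $B_m$. ∎
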